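# INFORMATION LOSS OF DISCRETIZED PROBABILISTIC NEURAL NETWORKS OF ARBITRARY DEPTH

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of $M$ probabilistic neurons which rounds the logarithms of a posteriori probabilities with a small step $h$ is known to lose little information. We determine how these losses add up over $D$ layers. The layers are deterministic, each uses the a posteriori probabilities of the same $M$ components given the preceding output, and the rounding grids may be shifted between layers. For $M\to\infty$, $h\to0$ and a regularizing constant $\delta=o(h)$, the worst-case total loss is asymptotic to

$$\min\Big\{\frac{h^2}{8}D,\ \frac{h^2}{16}M\log_2M,\ \ln M\Big\}.$$

Thus the worst-case loss stops growing, to first order, after at most $\frac12M\log_2M$ layers. The lower bound is obtained from coin-weighing matrices. If all layers share one grid but the neurons are inaccurate by $\rho h$, with $\rho\le1/4$, then for sufficiently small $h$ and suitable $\delta\le h^2$ the worst-case loss has the order $h^2[1+\nu\ln(2+\nu)]$, where $\nu=M/\log_2(1/\rho)$.

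## 1 Introduction

In a probabilistic neural network each neuron corresponds to a component of a finite mixture and responds by a function of the a posteriori probability of this component. With exact responses the statistical information passes from layer to layer without loss (cf. [15]). Grim [9] proved that if logarithmic responses, regularized by a constant $\delta$, are inaccurate by less than $\epsilon$, then a layer loses less than $\delta+2\epsilon$ nats. He used this property to discretize the neurons. The binary case is considered in [10].

The loss of a single quantizer has since been studied in detail. The optimal power law in the number of cells is known (cf. [11]), and so are bounds on the fraction of information retained (cf. [2]). Closest to the present setting is the paper of Adler, Tang and Polyanskiy [1]. They quantize each of $M$ probabilities separately to $J$ levels and obtain a loss of order $J^{-2}\ln^2M$ when $J$ is at least of order $\ln M$. A bound of the form $h^2/8$ for log-likelihood ratios confined to an interval of length $h$ is also familiar in differential privacy (cf. [4]).

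These results concern one stage, whereas the transforms of [9] are meant to be applied repeatedly. Adding one-stage bounds gives a guarantee which deteriorates linearly with depth, as do recent worst-case bounds on rounding errors in residual networks (cf. [14]). We are not aware of earlier work which determines whether the information losses can really add up in this way.

We show that they can, but only for about $\frac12M\log_2M$ layers. This is the number of coins which can be identified by $M$ weighings on a spring scale (cf. [3], [7], [12]), and the reason is the same. A deterministic layer loses information only by merging inputs. Merging uses up entropy, and the entropy available in $M$ discrete neurons is limited. The discretization is essential: for real-valued neurons of the same accuracy, deep networks can lose everything.

Sec. 2 defines the networks. In Sec. 3 we prove upper bounds independent of depth, one of which permits a new exact mixture at each layer. In Sec. 4 we construct networks of exact uniform quantizers which attain the bound asymptotically, including its constant. In Sec. 5 we show that, for small $h$, a grid common to all layers prevents accumulation only if the neurons are exponentially accurate in $M$.

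## 2 Multilayer networks of discrete transforms

Let $X$ be a random input and $\mu\in\{1,\dots,M\}$, $M\ge2$, the index of the component which generated it, with a priori probabilities $w_m>0$. Let $0<h\le1$ and $\delta>0$. A network of depth $D$ is a sequence of deterministic measurable transforms

$$Y_0=X,\qquad Y_t=\mathbf T_t(Y_{t-1})\in R^M,\quad 1\le t\le D.$$

We denote the regularized a posteriori probabilities by

$$r_t(m)=P(\mu=m\mid Y_t)+\delta w_m,\qquad\text{so that}\quad r_{t+1}(m)=E[r_t(m)\mid Y_{t+1}].\tag{1}$$

The accuracy condition of [9], with $\epsilon=h/2$ and equality permitted, reads

$$|Y_{t,m}-\ln r_{t-1}(m)|\le h/2.\tag{2}$$

A layer is called *discrete* if it satisfies (2) and distinct output values of each neuron differ by at least $h/2$. It is called *uniform* if $Y_{t,m}$ is the midpoint of the cell $[c+jh,c+(j+1)h)$, $j\in\mathbb Z$, containing $\ln r_{t-1}(m)$. The offset $c$ is a constant which may depend on $t$ and $m$. Every uniform layer is discrete. Corollary 6.1 of [9] uses these cells with $h=\epsilon$ and $c=\ln(\delta w_m)$.

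The loss of the network is

$$\Lambda=I(X;\mu)-I(Y_D;\mu).$$

We denote by $L(M,D,h,\delta)$ its supremum over all distributions of $(X,\mu)$ and all networks of discrete layers. Mutual information is measured in nats and the entropy $H$ in bits. We put $H(V)=\infty$ unless $V$ takes finitely many values. Two variables are called *equivalent* if each is a function of the other.

Let us note that (2) alone does not protect a deep network. Take two equiprobable components, and let $X$ consist of $D$ conditionally independent binary symbols, each equal to $\mu$ with probability $1/(1+e^{-h/4})$. Deleting one symbol changes $\ln r$ by at most $h/4$. A layer may therefore output the values $\ln r$ of the shortened string, slightly perturbed so as to identify that string. The last output is constant, while $I(X;\mu)\to\ln2$ as $D\to\infty$, however small $h$ is.

For a bounded variable $Z\ge0$ we write $\operatorname{Ent}Z=E[Z\ln Z]-EZ\ln EZ$. This functional is nonnegative, positively homogeneous and, by the log-sum inequality, subadditive. Moreover, $I(V;\mu)=\sum_m\operatorname{Ent}P(\mu=m\mid V)$.

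Our examples will be specified as follows. Let $X_0,\dots,X_n$ be finite-valued variables, with $X_0$ constant and $X_{k-1}$ a function of $X_k$. Let $Z_m(k)$ be martingales with respect to this sequence such that

$$Z_m(0)=1,\qquad Z_m(k)\ge\delta,\qquad \sum_mw_mZ_m(k)=1.\tag{3}$$

Put $X=X_n$ and $P(\mu=m\mid X)=w_m[(1+\delta)Z_m(n)-\delta]$. This defines a decision problem with a priori probabilities $w_m$, and

$$P(\mu=m\mid X_k)+\delta w_m=(1+\delta)w_mZ_m(k),\qquad I(X;\mu)\ge\sum_mw_m\operatorname{Ent}Z_m(n).\tag{4}$$

The inequality follows from the convexity of divergence, since the vector $(w_mZ_m(n))$ is a convex combination of the a posteriori and a priori distributions. By (4), a layer whose input is equivalent to $X_k$ quantizes the numbers $\ln Z_m(k)$, up to constant shifts.

## 3 Bounds independent of depth

We show first that a layer has to spend entropy in order to lose information. The lemma is a strong data-processing inequality of the kind known for channels with bounded likelihood ratios (cf. [5]), adapted to the constant $\delta$. Denote

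$$g=e^h-1,\qquad \kappa=g^2/8+g\delta.$$

**Lemma 3.1**
Let $V$ be a random variable, $\omega$ a finite-valued label and $(u_i)$ a probability vector. Suppose that for each $i$ the values of $P(\omega=i\mid V)+\delta u_i$ differ from one another by a factor of at most $e^h$. Then

$$I(V;\omega)\le\kappa\min\{1,H(V)\}.$$

**Proof.** Put $\hat H=\min\{1,H(V)\}$. Every function $U$ of $V$ with values in $[0,1]$ satisfies

$$\operatorname{Var}U\le\hat H/4,\qquad \operatorname{Ent}U\le\hat H.\tag{5}$$

For the first inequality we may assume $V$ to be finite-valued. The variance is convex in the vector of values of $U$, so it suffices to consider indicators. For these we use the fact that $4p(1-p)$ does not exceed the binary entropy of $p$. For the second inequality, observe that $\operatorname{Ent}U+\operatorname{Ent}(1-U)$ is the mutual information between $V$ and a binary variable with conditional mean $U$.

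Let $a_i$ be the essential infimum of $P(\omega=i\mid V)$. By assumption there is a function $U$ of $V$ with values in $[0,1]$ such that

$$P(\omega=i\mid V)=a_i(1+gU)+g\delta u_iU.$$

The second derivative of $x\ln x$ is at most one for $x\ge1$, so $\operatorname{Ent}(1+gU)\le\frac12g^2\operatorname{Var}U$. Subadditivity and (5) yield

$$\operatorname{Ent}P(\omega=i\mid V)\le(a_ig^2/8+g\delta u_i)\hat H.$$

We sum over $i$ and use $\sum_ia_i\le1$. ∎

It remains to bound the entropy which a network can spend. We use a martingale version of the entropy argument for coin weighing (cf. [7], [13]).

**Theorem 3.1**
Let $N=N(M,h)$ be the largest number satisfying

$$N\le M\log_2[2e(4+\sqrt N+hN)].\tag{6}$$

Then every network of discrete layers satisfies

$$\Lambda\le\min\{\kappa D,\ \kappa(1+N),\ \ln M\}.\tag{7}$$

We have $N=O(M\ln M)$ uniformly in $h\le1$. If $M\to\infty$ and $h^2M$ is bounded, then $N\le\frac12M\log_2M+O(M\ln\ln M)$.

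**Proof.** The bound $\ln M$ is trivial. By (2), Lemma 3.1 applies to $V=Y_{t-1}$ conditionally on each value of $Y_t$. Put

$$H^*=H(Y_1\mid Y_D)=\sum_{t=1}^{D-1}H(Y_t\mid Y_{t+1}).$$

This number is finite, since $Y_1$ takes finitely many values. We obtain

$$\Lambda=\sum_{t=1}^DI(Y_{t-1};\mu\mid Y_t)\le\kappa\min\{D,\,1+H^*\}.\tag{8}$$

Now fix $m$ and write $R_t=r_t(m)$ and $\xi_m=\ln R_1-\ln R_D$. Averaging according to (1) gives $|Y_{1,m}-\ln R_1|\le h$. Given $Y_D$, the output $Y_{1,m}$ is determined by the integer

$$j=\lfloor2(Y_{1,m}-\ln R_D)/h\rfloor,\qquad |j|\le3+2|\xi_m|/h.$$

A nonnegative integer variable with mean $a$ has entropy at most $\log_2[e(1+a)]$, and a sign adds at most one bit. Hence

$$H^*\le\sum_m\log_2\Big[2e\Big(4+\frac2hE|\xi_m|\Big)\Big].\tag{9}$$

Further, we have $\xi_m=\sum_{t=1}^{D-1}(\zeta_t-\Delta_t)$, where

$$\zeta_t=\ln R_t-E[\ln R_t\mid Y_{t+1}],\qquad \Delta_t=\ln R_{t+1}-E[\ln R_t\mid Y_{t+1}]\ge0.$$

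The variables $\zeta_t$ are orthogonal, because $\zeta_s$ is a function of $Y_{t+1}$ for $s>t$. Given $Y_{t+1}$, the variable $\ln R_t$ lies in an interval of length $h$. Equivalently, $R_t$ is a constant multiple of $1+gU$ with $0\le U\le1$, so that $\Delta_t\le\frac12g^2\operatorname{Var}(U\mid Y_{t+1})$. By (5) and $g\le2h$,

$$E\zeta_t^2\le\frac{h^2}4H(Y_t\mid Y_{t+1}),\qquad E\Delta_t\le\frac{h^2}2H(Y_t\mid Y_{t+1}).$$

Consequently $E|\xi_m|\le\frac h2(\sqrt{H^*}+hH^*)$. By (9), $H^*$ satisfies the inequality (6), and (7) follows from (8).

Finally, (6) implies $N=O(M^2)$, and substitution into (6) gives $N=O(M\ln M)$. If $h^2M$ is bounded, then $\sqrt N+hN=O(\sqrt M\ln M)$. One more substitution gives the last assertion. ∎

In the design procedure of [9] a new mixture is chosen at each layer. A bound independent of depth holds in this case too.

**Theorem 3.2**
Let $\omega$ be a finite-valued class label. Suppose that for each $t$ the class-conditional distributions of $Y_{t-1}$ are exactly mixtures of finitely many shared components, which may depend on $t$. Let layer $t$ satisfy (2) with respect to these components. If the first layer is discrete and has $M$ neurons, then

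$$I(X;\omega)-I(Y_D;\omega)\le\kappa\Big(1+M\log_2\Big[e\Big(3+\frac2h\ln\big(1+\tfrac1\delta\big)\Big)\Big]\Big).\tag{10}$$

**Proof.** Let $w(m)$ and $w(m\mid y)$ be the a priori and a posteriori probabilities of the components used by layer $t$. Since the components are shared,

$$P(\omega\mid y)+\delta P(\omega)=\sum_mP(\omega\mid m)\,[w(m\mid y)+\delta w(m)].$$

Given $Y_t$, the left-hand side therefore varies by a factor of at most $e^h$. As in (8), the loss is at most $\kappa(1+H(Y_1))$.

The output $Y_{1,m}$ is determined by the nonnegative integer $\lfloor1+2(Y_{1,m}-\ln(\delta w_m))/h\rfloor$. By (2) and Jensen's inequality its mean is at most $2+\frac2h\ln(1+1/\delta)$. The entropy bound used for (9) completes the proof. ∎

## 4 Networks with maximum information loss

A matrix with entries 0 and 1 and with $n$ columns is called *detecting* if multiplication by it is one-to-one on $\{0,1\}^n$, or equivalently on $\{-1,1\}^n$. We use the theorem of Lindström [12] and Cantor and Mills [3]: as $n\to\infty$, there exist detecting matrices with $n$ columns and $(2+o(1))n/\log_2n$ rows.

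**Theorem 4.1**
Let $M\to\infty$, $h\to0$ and $\delta/h\to0$, and let $D\ge1$ vary arbitrarily. Then

$$L(M,D,h,\delta)=(1+o(1))\min\Big\{\frac{h^2}{8}D,\ \frac{h^2}{16}M\log_2M,\ \ln M\Big\}.\tag{11}$$

The lower bound is attained by networks of uniform layers whose last output is constant.

**Proof.** The upper bound follows from Theorem 3.1. Indeed, $\kappa=(1+o(1))h^2/8$, and for $h^2M\ge12$ the second term in (11) exceeds the third.

For the lower bound fix $0<\eta<1/2$, write $\lambda=\ln M$, and put

$$n=\min\Big\{D,\ \big\lfloor\tfrac12(1-\eta)M\log_2M\big\rfloor,\ \big\lfloor8(1-2\eta)\lambda/h^2\big\rfloor\Big\}.\tag{12}$$

In particular $n\le M\lambda$ and $nh^2\le8\lambda$. We construct an input which is a string of at most $n$ random signs and carries at least $(1-o(1))nh^2/8$ nats. We then construct $n$ uniform layers which delete the signs one by one. As $\eta$ is arbitrary, this will prove (11). All estimates below are meant for sufficiently large $M$ and small $h$.

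*Step 1: The neurons.* We need a detecting $d\times n$ matrix $A=(a_{mk})$ with $d\le(1-\eta/2)M$ and with at most $n_0$ ones in each row.

If $h^2M>\lambda^2$, then $n\le8M/\lambda$, and we take the identity matrix and $n_0=1$. Otherwise put $n_0=\lceil M/\lambda^4\rceil$. We place $\lceil n/n_0\rceil$ copies of a detecting matrix with $n_0$ columns along the diagonal and delete the surplus columns. Then

$$d\le(2+o(1))\frac{n+n_0}{\log_2M}\le(1-\eta/2)M,\qquad h^2n_0\le2\lambda^{-2}.$$

Divide the steps $1,\dots,n$ into consecutive *epochs* of length $\ell=\lceil\lambda^2\rceil$, the last of which may be shorter. There are at most $M/\lambda+1$ epochs. We use four kinds of neurons.

- There is one *scale* for each row of $A$. The scales keep different strings apart.
- There are two *flags* for each epoch. They record the length of the string.
- There are $\lceil\lambda\rceil$ *buffers*. They keep the sum of probabilities equal to one.
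- The remaining neurons, at least $\eta M/3$ in number, are *carriers*. They carry the information which will be lost.

Each scale and flag has the a priori probability $\lambda^{-6}/M$, and each buffer has $\lambda^{-2}$. The carriers share the remaining probability $1-o(1)$ equally.

*Step 2: The martingales.* Define

$$\gamma_k=h^2(n+3)^{k-n-1},\qquad \Gamma_k=\gamma_1+\dots+\gamma_k,\qquad \theta_k=h/2-\gamma_k,$$

with $\Gamma_0=0$. Then

$$\Gamma_n\le h^2,\qquad \gamma_k>(n+2)\Gamma_{k-1}.\tag{13}$$

Let $s_1,\dots,s_n$ be independent fair signs. We start with $Z_m(0)=1$. At step $k$ every neuron other than a buffer is updated by

$$Z_m(k)=Z_m(k-1)\,[1+b_m(k)s_k\tanh\theta_k],$$

where $b_m(k)\in\{-1,0,1\}$ depends only on the past. We say that the neuron *moves* if $b_m(k)\ne0$. In that case

$$\ln Z_m(k)-\ln Z_m(k-1)=b_m(k)s_k\theta_k-\ln\cosh\theta_k.\tag{14}$$

For a scale we put $b_m(k)=a_{mk}$. The two flags of an epoch move only at its first step, with the coefficients $+1$ and $-1$.

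A carrier moves at every step until $Z_m$ leaves the interval $[3\delta,M^{1-\eta}]$, and is constant afterwards. The signs of the moving carriers are chosen successively, each opposite to the sign of the sum accumulated so far. This gives

$$\Big|\sum_{\rm carriers}b_m(k)w_mZ_m(k-1)\Big|\le3M^{-\eta}/\eta.\tag{15}$$

In each epoch one buffer is *on duty* and changes so as to keep $\sum_mw_mZ_m=1$. The other buffers are constant. To choose it, we assign to every buffer and every epoch a grid $c+h\mathbb Z$, with independent offsets $c$ uniform on $[0,h)$. Before each epoch the whole process is stopped permanently if

(a) some scale or buffer has $|\ln Z_m|>1$, or

(b) every buffer has $\ln Z_m$ within $h/100$ of its grid for this epoch.

Otherwise the first buffer at a distance greater than $h/100$ from its grid goes on duty. Let $\tau\le n$ be the number of steps performed. After stopping all $Z_m$ remain constant.

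During one epoch $\ln Z_m$ of a scale changes by at most $h\min\{\ell,n_0\}=o(1)$. Hence $|\ln Z_m|\le2$ for all scales and flags at all times. By (15), the value $Z_m$ of the buffer on duty changes in one step by at most

$$\lambda^2\cdot\frac h2\big(e^2\lambda^{-6}+3M^{-\eta}/\eta\big)\le4h\lambda^{-4}.\tag{16}$$

Its logarithm therefore changes by $O(h\lambda^{-2})$ during the epoch. Thus *every buffer stays in one cell of its grid throughout each epoch*. All $Z_m$ are martingales and satisfy (3).

*Step 3: Early stopping is improbable.* The offsets of an epoch are independent of the values reached before it. Hence (b) has probability at most $50^{-\lambda}\le M^{-3}$ in each epoch.

If (a) stops the process, then the same inequality holds for the final value $Z_m(n)$. For a buffer, (16) gives $\operatorname{Var}Z_m(n)\le16nh^2\lambda^{-8}=O(\lambda^{-7})$. By Chebyshev's inequality the buffers cause stopping with total probability $O(\lambda^{-6})$.

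A scale cannot cause stopping if $n_0=1$. Otherwise

$$\ln Z_m(n)=\sum_{k\le\tau}a_{mk}s_k\theta_k+O(\lambda^{-2}).$$

By Azuma's inequality the sum exceeds $1/2$ in absolute value with probability at most $2\exp(-1/(2h^2n_0))\le2e^{-\lambda^2/4}$, and there are fewer than $M$ scales.

Altogether $P(\tau<n)=o(1)$ on average over the offsets. We fix offsets for which this estimate holds. We then put $X_k=(s_1,\dots,s_{\min\{k,\tau\}})$ and define the decision problem as in Sec. 2.

*Step 4: The layers.* Fix $k\in\{1,\dots,n\}$. We choose grids for the numbers $\ln Z_m(k)$ so that the vector of their cells is equivalent to $X_{k-1}$.

A buffer uses its grid for the epoch containing $k$. A flag whose epoch does not start at $k$ uses the grid $h/4+h\mathbb Z$. For any other neuron let $I_m$ be the set of steps at which it can move. This is the set of all steps for a carrier, the support of the row for a scale, and $\{k\}$ for a flag. Put

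$$z_m(u)=\sum_{i\in I_m,\ i\le u}(h/2-\ln\cosh\theta_i).$$

The neuron uses the grid $z_m(k)+c+h\mathbb Z$, where $c$ is chosen so that

(i) $|c|<\gamma_k-\Gamma_{k-1}$, and

(ii) the grid is at a distance greater than $\Gamma_{k-1}$ from each set $z_m(u)+h\mathbb Z$, $0\le u<k$.

Such a number exists. The interval in (i) is shorter than $h$, so (ii) excludes from it a set of measure at most $2k\Gamma_{k-1}$. By (13) this is less than its length.

We verify first that the cells are functions of $X_{k-1}$. This string determines whether step $k$ is performed and which neurons move. Buffers have been treated in Step 2, and neurons which do not move need no attention. A neuron which moves at step $k$ has moved at all earlier steps of $I_m$. By (14) its two possible values $\ln Z_m(k)$ are

$$z_m(k)+(j-1)h+\varepsilon+\gamma_k\qquad\text{and}\qquad z_m(k)+jh+\varepsilon-\gamma_k,\tag{17}$$

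for some $j\in\mathbb Z$ and $|\varepsilon|\le\Gamma_{k-1}$. By (i) they lie in the same cell.

Conversely, we recover $X_{k-1}$ from the cells. Consider an epoch starting at a step $i<k$. If $\tau<i$, both its flags have $\ln Z_m=0$. If $\tau\ge i$, one of them has $\ln Z_m=\theta_i-\ln\cosh\theta_i>h/4$. Early stopping occurs only just before an epoch, so the flags determine $u=\min\{k-1,\tau\}$.

For a scale $m$ consider the point

$$v_m=\sum_{i\le u}a_{mi}\big(s_ih/2-\ln\cosh\theta_i\big)\in z_m(u)+h\mathbb Z.$$

It is within $\Gamma_{k-1}$ of $\ln Z_m(k-1)$. If the scale does not move at step $k$, then $v_m$ lies in the observed cell by (ii). If it moves, then $v_m$ lies between the two values (17), because $\Gamma_{k-1}+\ln\cosh\theta_k<\theta_k$. So again it lies in the observed cell.

A cell contains exactly one point of $z_m(u)+h\mathbb Z$. We therefore know $\sum_{i\le u}a_{mi}s_i$ for every row of $A$. As $A$ is detecting, we know $s_1,\dots,s_u$, which is $X_{k-1}$.

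We apply these layers in the order $k=n,n-1,\dots,1$. By induction and (4), they are uniform layers and $Y_t$ is equivalent to $X_{n-t}$. Hence $Y_n$ is constant, and so is the output of any further layers. Thus $\Lambda=I(X;\mu)$.

*Step 5: The information.* Let $Q_m$ be the probability measure with density $Z_m(n)$ with respect to $P$. Under $Q_m$, an increment (14) has conditional variance at most $h^2/4$ and conditional mean

$$\beta_k=\theta_k\tanh\theta_k-\ln\cosh\theta_k=(1+o(1))h^2/8,$$

uniformly in $k$. For a carrier we obtain

$$\operatorname{Ent}Z_m(n)=E_{Q_m}\ln Z_m(n)=\sum_{k=1}^n\beta_k\,Q_m(m\text{ moves at step }k).\tag{18}$$

The carrier moves at all $n$ steps unless $Z_m(n)<3\delta$, or $Z_m(n)>M^{1-\eta}$, or $\tau<n$.

The first event has $Q_m$-probability at most $3\delta$. For the second, note that under $Q_m$ the variable $\ln Z_m(n)$ is the sum of a centered martingale with variance at most $nh^2/4\le2\lambda$ and a drift term. By (12) the drift is at most $\sum_k\beta_k\le(1-2\eta+o(1))\lambda$. By Chebyshev's inequality the second event has $Q_m$-probability $O(\eta^{-2}\lambda^{-1})$. For the third event, (3) gives

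$$\sum_mw_mQ_m(\tau<n)=P(\tau<n)=o(1).$$

The carriers have total a priori probability $1-o(1)$. Hence (4) and (18) yield $I(X;\mu)\ge(1-o(1))nh^2/8$, which completes the proof. ∎

**Corollary 4.1**
Let $h=c/\sqrt M$ with fixed $c>0$, let $\delta=h^2$ and $D\ge\frac12M\log_2M$. Then

$$\lim_{M\to\infty}\frac{L(M,D,h,\delta)}{\ln M}=\min\Big\{1,\ \frac{c^2}{16\ln2}\Big\}.$$

In particular, for $c\ge4\sqrt{\ln2}$ a network may turn an input carrying $(1-o(1))\ln M$ nats into a constant, although each layer loses only $O(1/M)$ nats. For smaller $c$ the right-hand side of (10) is $(1+o(1))\frac{c^2}{16}\log_2M$. Taking $\omega=\mu$, we see that Theorem 3.2 is then asymptotically sharp as well.

## 5 Inaccurate neurons on a common grid

The preceding example shifts the grids between layers. If all layers are uniform with the same offsets, then (1) implies $Y_t=Y_1$ for all $t$, and nothing is lost after the first layer. We now ask whether this property is fault tolerant.

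Suppose that all layers use the grid of [9], but the logarithms may be inaccurate by $\rho h$ before rounding. We express this by the conditions

$$Y_{t,m}\in\ln(\delta w_m)+h(\mathbb Z+\tfrac12),\qquad |Y_{t,m}-\ln r_{t-1}(m)|\le(\tfrac12+\rho)h.\tag{19}$$

As in [9], the inaccuracy may be any deterministic function of the input of the layer. In this section $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

**Theorem 5.1**
Let $0<\rho\le1/4$, $h\le1/2$, $\delta\le h^2$ and $\nu=M/\log_2(1/\rho)$. Every network satisfying (19), of any depth, has

$$\Lambda\le Ch^2[1+\nu\ln(2+\nu)].\tag{20}$$

If, in addition, $h$ is sufficiently small in terms of $M$ and $\rho$, and $\ln(1+1/\delta)$ is a multiple of $h$, then there are a decision problem with equal a priori probabilities and a network satisfying (19) for which

$$\Lambda\ge ch^2[1+\nu\ln(2+\nu)].\tag{21}$$

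**Proof.** *Upper bound.* We keep the notation $R_t$, $\xi_m$, $H^*$ of Sec. 3 and put $B=1+H^*/\log_2(1/\rho)$. Let $\phi_0(r)=-\ln r$ and $\phi_1(r)=r\ln r$, so that $\phi_\alpha''(r)=r^{\alpha-2}$. Denote

$$G_\alpha(m)=E[\phi_\alpha(R_1)-\phi_\alpha(R_D)],\qquad\alpha=0,1.$$

Let $\tilde\phi_\alpha$ be the piecewise linear interpolation of $\phi_\alpha$ at the thresholds $\delta w_me^{jh}$, $j\in\mathbb Z$. Since $0\le\tilde\phi_\alpha(r)-\phi_\alpha(r)\le Ch^2r^\alpha$, we have

$$G_\alpha(m)\le Ch^2ER_D^\alpha+\sum_{t=1}^{D-1}E[\tilde\phi_\alpha(R_t)-\tilde\phi_\alpha(R_{t+1})].\tag{22}$$

Condition on $Y_{t+1}=y$. Then $R_t$ lies in $[be^{-\rho h},be^{h+\rho h}]$ for some threshold $b$. On this interval $\tilde\phi_\alpha$ is an affine function plus a convex function $\chi\ge0$ which vanishes on $[b,be^h]$. The Lipschitz constant of $\chi$ is at most $Chb^{\alpha-1}$, and hence $\chi\le C\rho h^2b^\alpha$.

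Let $1-\pi$ be the largest conditional probability of a value of $Y_t$. Comparison with this value gives $E[\,|R_t-R_{t+1}|\mid y]\le C\pi hb$. By (1) the affine part contributes nothing, and so

$$E[\tilde\phi_\alpha(R_t)-\tilde\phi_\alpha(R_{t+1})\mid y]\le Ch^2R_{t+1}^\alpha\min\{\rho,\pi\}.$$

Moreover,

$$\min\{\rho,\pi\}\log_2(1/\rho)\le H(Y_t\mid Y_{t+1}=y).$$

For $\pi>1/2$ this holds because the entropy is at least one. For $\pi\le1/2$ the entropy is at least the binary entropy of $\pi$, and hence at least that of $\min\{\rho,\pi\}$. Using $\sum_mr_t(m)=1+\delta$, we conclude from (22) that

$$G_0(m)\le Ch^2B\quad\text{for all }m,\qquad\sum_mG_1(m)\le Ch^2B.\tag{23}$$

Since $Ee^{\xi_m}=1$, we have $G_0(m)=Ef(\xi_m)$ with $f(x)=e^x-1-x$. The inequality $|x|\le C(\sqrt{f(x)}+f(x))$ then gives $E|\xi_m|\le ChB$. The derivation of (9) remains valid under (19), and so $B\le1+\nu\log_2(CB)$. This implies first $B\le C(1+\nu^2)$ and then, by substitution,

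$$B\le C[1+\nu\ln(2+\nu)].$$

Finally, for $a=\delta w_m$ and $r=p+a$ we have

$$p\ln p=\phi_1(r)+a\phi_0(r)-p\ln(1+a/p),\qquad 0\le p\ln(1+a/p)\le a.$$

Therefore, by (23),

$$I(Y_1;\mu)-I(Y_D;\mu)\le\sum_m[G_1(m)+\delta w_mG_0(m)]+\delta\le Ch^2B.$$

The first layer loses at most $Ch^2$, by Lemma 3.1 with $3h/2$ in place of $h$. This proves (20).

*Lower bound.* We use (3) with $w_m=1/M$. The neurons are arranged in pairs with $Z=1\pm hW_j$, where $W_j$ is a centered martingale. Up to three remaining neurons have $Z=1$ and a constant output. By the assumption on $\delta$, the thresholds for $\ln Z$ are the points of $h\mathbb Z$.

Let $\nu_0$ be a large absolute constant. If $\nu\le\nu_0$, we form $\lfloor M/2\rfloor$ pairs and let all $W_j$ equal one variable distributed uniformly on $\{\pm\frac14,\pm\frac34\}$. One exact layer retains only its sign. The a posteriori distribution then changes by at least $ch$ in total variation, and Pinsker's inequality gives $\Lambda\ge ch^2$.

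If $\nu>\nu_0$, put

$$k=\lfloor c_1\nu\ln\nu\rfloor,\qquad\sigma=\rho/4,\qquad n=\lfloor k/(2\sigma)\rfloor,\qquad d=\lfloor M/4\rfloor,$$

where $c_1$ is a small absolute constant. We need a $2d\times n$ matrix $A$ with entries $\pm1$ which is one-to-one on the binary vectors with at most $k$ ones, and whose initial row sums lie in $[-2,2]$. Without the last condition this is the sparse coin-weighing problem (cf. [8]). We adapt its usual random construction.

Add two auxiliary columns $0$ and $n+1$. In $d$ rows choose $(a_{j,i},a_{j,i+1})=\pm(1,-1)$, with independent fair signs, for all even $i\in\{0,\dots,n\}$. In the other $d$ rows do the same for odd $i$. After the auxiliary columns are discarded, the initial row sums lie in $[-2,2]$.

Let $z\ne0$ be a difference of two binary vectors with at most $k$ ones. Put $z_0=z_{n+1}=0$, and let $v$ be the number of indices with $z_i\ne z_{i+1}$. Then $2\le v\le4k$. For one of the two kinds of rows, $(Az)_j$ is a sum of $u\ge v/2$ nonzero numbers with independent random signs. By Erdős's form of the Littlewood–Offord lemma [6], such a sum vanishes with probability at most

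$$\binom u{\lfloor u/2\rfloor}2^{-u}\le(u+1)^{-1/2}\le v^{-1/4}.$$

Thus $P(Az=0)\le v^{-d/4}$. The number of vectors $z$ with a given $v$ is at most $\binom{n+1}v2^v\le(2ek/(\sigma v))^v$. The logarithm of this number is at most

$$v\ln\frac{2e}\rho+v\ln\frac{4k}v\le C\sqrt{kv}\,\log_2\frac1\rho\le C\,\frac{k\log_2(1/\rho)}{\ln(4k)}\ln v\le Cc_1M\ln v.$$

Here we used $\sqrt v/\ln v\le C\sqrt{4k}/\ln(4k)$ and $4k\ge\nu$, the latter being true for large $\nu_0$. Choosing first $c_1$ small and then $\nu_0$ large, we obtain $Cc_1M\le d/4-2$. The probability of failure is at most $\sum_{v\ge2}v^{-2}<1$, so the matrix exists.

Now let $x_1,x_2,\dots$ be independent binary variables with mean $\sigma$. Let $\tau$ be the time of the $k$-th one, or $n$ if this is smaller. Let $X_u\in\{0,1\}^n$ consist of $x_1,\dots,x_{\min\{u,\tau\}}$ followed by zeros, and put

$$W_j(u)=\sum_{i\le\min\{u,\tau\}}a_{ji}(x_i-\sigma).$$

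Then $|W_j(u)-(AX_u)_j|\le2\sigma=\rho/2$ and $|W_j(u)|\le k+1$. For sufficiently small $h$, (3) holds and $\ln(1\pm hW_j(u))$ is within $\rho h$ of the threshold $\pm h(AX_u)_j$. This threshold is an endpoint of the cell with the midpoint

$$\pm h\,[(AX_{u-1})_j+a_{ju}/2].$$

A layer whose input is equivalent to $X_u$ may therefore output these cells without violating (19). Its output is equivalent to $X_{u-1}$, and after $n$ layers the output is constant.

By Markov's inequality $P(\tau<n)\le n\sigma/k\le1/2$. Hence $EW_j(n)^2=\sigma(1-\sigma)E\tau\ge ck$. Since $\operatorname{Ent}Z\ge\frac14\operatorname{Var}Z$ for $0\le Z\le2$, (4) gives $\Lambda=I(X;\mu)\ge ch^2k$, which is (21). ∎

In the range of Theorem 5.1 the worst-case loss keeps the one-layer order $h^2$ if and only if $\log_2(1/\rho)$ is at least of order $M$. A polynomial accuracy $\rho=M^{-a}$, with any fixed $a>0$, still permits a loss of order $h^2M$.

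## 6 Concluding remarks

In [9] discretization is a means of simplifying estimation, paid for by a loss of information. The present results show that it also limits the accumulation of bounded inaccuracies, which can be total for real-valued neurons. Under the assumptions of Theorem 4.1, the largest step which guarantees a fixed loss $\Lambda_0$ at every depth is

$$h=(4+o(1))\sqrt{\frac{\Lambda_0}{M\log_2M}}.$$

For a single layer a step independent of $M$ suffices. Arbitrary depth therefore costs about $\frac12\log_2M$ additional bits per neuron.

The lower bounds are worst-case statements. The example of Sec. 4 uses unequal a priori probabilities and finely adjusted steps, and we make no claim about typical trained networks. The upper bounds independent of depth require deterministic layers, whose accuracy is measured against the true a posteriori probabilities given the preceding output. They do not cover fresh random noise at each layer, since such noise supplies new entropy.

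## References

[1] A. Adler, J. Tang and Y. Polyanskiy, "Efficient representation of large-alphabet probability distributions." *IEEE Journal on Selected Areas in Information Theory*, Vol. 3, 2022. arXiv:2205.03752.

[2] A. Bhatt, B. Nazer, O. Ordentlich and Y. Polyanskiy, "Information-distilling quantizers." *IEEE Trans. on Information Theory*, Vol. 67, 2021. arXiv:1812.03031.

[3] D.G. Cantor and W.H. Mills, "Determination of a subset from certain combinatorial properties." *Canadian Journal of Mathematics*, Vol. 18, pp. 42–48, 1966.

[4] M. Cesar and R. Rogers, "Bounding, concentrating, and truncating: unifying privacy loss composition for data analytics." In: *Algorithmic Learning Theory*, 2021.

[5] J.C. Duchi, M.I. Jordan and M.J. Wainwright, "Local privacy and statistical minimax rates." In: *IEEE Symposium on Foundations of Computer Science*, 2013.

[6] P. Erdős, "On a lemma of Littlewood and Offord." *Bulletin of the AMS*, Vol. 51, pp. 898–902, 1945.

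[7] P. Erdős and A. Rényi, "On two problems of information theory." *Publ. Math. Inst. Hungar. Acad. Sci.*, Vol. 8, pp. 229–243, 1963.

[8] V. Grebinski and G. Kucherov, "Optimal reconstruction of graphs under the additive model." *Algorithmica*, Vol. 28, pp. 104–124, 2000.

[9] J. Grim, "Discretization of probabilistic neural networks with bounded information loss." In: *Preprints of the 3rd European IEEE Workshop on Computer-Intensive Methods in Control and Data Processing*, Prague, pp. 205–210, 1998.

[10] J. Grim and P. Pudil, "On virtually binary nature of probabilistic neural networks." In: *Advances in Pattern Recognition*, Springer, 1998.

[11] A. Kartowsky and I. Tal, "Greedy-merge degrading has optimal power-law." *IEEE Trans. on Information Theory*, Vol. 65, 2019.

[12] B. Lindström, "On a combinatorial problem in number theory." *Canadian Mathematical Bulletin*, Vol. 8, pp. 477–490, 1965.

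[13] N. Pippenger, "An information-theoretic method in combinatorial theory." *Journal of Combinatorial Theory A*, Vol. 23, pp. 99–104, 1977.

[14] M. Soltanalian, "When can depth replace precision? A resource theory of quantized neural computation." arXiv:2607.23390, 2026.

[15] I. Vajda and J. Grim, "About the maximum information and maximum likelihood principles." *Kybernetika*, Vol. 34, No. 4, pp. 485–494, 1998.
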